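# Quantifying Prediction Consistency From a Single Fine-Tuning Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Models fine-tuned on the same data with different seeds can disagree on individual inputs. Hamman et al. (2025) asked whether this *fine-tuning multiplicity* can be quantified without retraining. Their guarantee for local stability assumes that every model is already close to the average model, and its error term cannot be computed.

We show that one run, together with the random choices that defined its loss, measures its own multiplicity. We assume that a run is a draw from a Gibbs distribution, such as the stationary law of Langevin training. The architecture and data are arbitrary, and the loss may be non-convex or misspecified.

Under ordinary training on a random split, we give an unbiased one-run estimate of the distance between a single-model score and the infinite ensemble. With weak random terms added to the loss, one run estimates its flip rate as accurately as an actual retraining, up to a vanishing term. No one-run method does better in general. With stronger terms, one run reports the fraction of its predictions that at least one of $m$ retrained models would contradict. On $n$ rows, the optimal calibration error, uniformly in $m$, is $n^{-1/4}(\log n)^{-1/2}$ up to a factor of $\log\log n$.

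## 1 Introduction

A lender or hospital that fine-tunes a language model on a table deploys one model out of many that it could have obtained. Another seed may give the same accuracy and a different decision for a particular person. The usual way to detect this is to fine-tune dozens of models and compare them. To observe a disagreement of probability $1/m$ in this way takes about $m$ runs.

Hamman et al. (2025) proposed *local stability*, a score computed from one model's outputs near an input, and found that it tracks multiplicity well. Their theorem bounds the average model from below by this score minus an error term. However, the error term contains the distance between one model and the average model, which is the unknown of interest. They leave its estimation open. This leads to our question: *What can one fine-tuning run provably reveal about the runs that were never made?*

The answer lies in how the model responds to its training rows. In equilibrium, a row can pull the model toward a label only if models with that label already had appreciable probability. Comparing randomly included and excluded rows therefore measures the alternatives that the run had. Our contributions are:

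- **A computable guarantee for local stability.** With no change to training, one run gives an unbiased estimate of the distance between local stability and the infinite ensemble. It also selects a nearly best score among $K$ candidates, such as different neighborhood radii (Theorem 1). Theorem 2 treats label flips.

- **One run is worth one retraining.** We give a one-run estimator whose mean squared error equals that of retraining once and comparing, plus an explicit vanishing term (Theorem 3).

- **One run audits any number of retrainings.** We report the fraction of predictions contradicted by at least one of $m$ further runs, with a calibration error that does not depend on $m$ (Theorem 4).

- **Matching lower bounds.** Theorem 3 is optimal, including its leading constant. The rate for the exact flip rate in Theorem 4 is optimal up to factors of $\log\log n$ (Theorem 6).

***Related Works:*** Multiplicity is usually measured by constructing many competing models (Marx et al., 2020; Hsu & Calmon, 2022; Gomez et al., 2024), or by imitating them with dropout (Hsu et al., 2024). The consistency guarantees of Black et al. (2022) and Banerjee et al. (2026) use ensembles. Eaton et al. (2026) bound disagreement for several families of learners by comparing two models with their average. Jiang et al. (2022) equate expected disagreement with test error when the ensemble is calibrated, which we do not assume. Johnson & Zhang (2023) bound the generalization gap using inconsistency between runs.

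Links *in expectation* between the response of a Gibbs measure and its variance are classical. They appear in Watanabe's (2010) asymptotic equations of state, in the generalization formula of Aminian et al. (2021), and in spin glass theory (Ghirlanda & Guerra, 1998; Franz et al., 1998). Barbier & Panchenko (2022) use random perturbations to control overlaps of many replicas.

Our starting identity is the leave-one-out density ratio of Gelfand et al. (1992). Sablayrolles et al. (2019) use that ratio, under the same Gibbs and random-split model, to infer membership from reference models. We reverse this: membership is known, and we infer what the reference models would say. Randomizing many rows within one run follows privacy auditing (Steinke et al., 2023). We also borrow noisy reporting and selection from Dwork et al. (2015) and McSherry & Talwar (2007), and Fourier methods from deconvolution (Fan, 1991). To our knowledge, the guarantees from a single draw, their uniformity in $m$, and their optimality are new.

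**Preliminaries:** Fix any table of rows $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{0,1\}$. A model $f$ has class probabilities $f_c(\mathbf x)$ and predicts the label $\hat y_i(f)$ on row $i$. Its local stability is
$$S_{k,\sigma}(\mathbf x,f_c)=\frac1k\sum_{j=1}^k\big(f_c(\mathbf x'_j)-|f_c(\mathbf x)-f_c(\mathbf x'_j)|\big)\le f_c(\mathbf x),$$
where the $\mathbf x'_j$ are sampled within distance $\sigma$ of $\mathbf x$. These points are independent of training, so we treat them as fixed. We write $\mu(g)=\int g\,d\mu$. In bounds, $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 2 Multiplicity in Fine-Tuned Models

Before training, the rows receive i.i.d. random *marks* $T=(T_1,\dots,T_n)$. A row with mark $t$ contributes a finite loss $\ell_i(f,t)$, bounded below in $f$. Put $w_i(f,t)=e^{-\ell_i(f,t)}$. Mark $0$ means that the row is held out, so $w_i(f,0)=1$.

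**Assumption 1 (Gibbs fine-tuning).** There is a probability measure $\pi$ on models such that, given $T$, the deployed model $F$ and the retrained models $F^1,F^2,\dots$ are independent draws from
$$\mu_T(df)=\frac1{Z_T}\prod_{i=1}^n w_i(f,T_i)\,\pi(df).$$

This is the stationary law targeted by Langevin training (Welling & Teh, 2011), with the temperature included in the loss. The measure $\pi$ is arbitrary. It absorbs the pre-trained weights, the adapter, the regularizer and any training rows outside the table. It may also be restricted to a Rashomon set of equally accurate models. Retraining changes the seed and keeps the marks.

Except in Theorems 3 and 6(a), each mark is $0$ with probability $1/2$ and otherwise has a law $\nu$ with no atom at $0$. Let $H=\{i:T_i=0\}$. We normalize averages by the expected number of rows:
$$\mathrm{Av}_{\rm out}[a_i]=\frac2n\sum_{i\in H}a_i,\qquad \mathrm{Av}_{\rm in}[a_i]=\frac2n\sum_{i\notin H}a_i .$$

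**Ordinary training** is the case $T_i\in\{0,1\}$ with nonnegative losses, that is, a random train/test split. Here we write $w_i=w_i(F,1)$ and $\bar w_i=\mu_T(w_i(\cdot,1))$. For cross-entropy at unit temperature, $w_i=F_{y_i}(\mathbf x_i)$ and $\bar w_i=\bar f_{y_i}(\mathbf x_i)$, where $\bar f$ is the average of infinitely many retrained models.

**Evaluating Fine-tuning Multiplicity.** We study one quantity based on probabilities and one based on labels.

**Definition 1 (Ensemble Error).** Under ordinary training, a *score* is a family of functions $S_i=S_i(F)$ with $0\le S_i\le\sqrt{w_i}$. Its ensemble error is
$$\Delta=\mathrm{Av}_{\rm out}\big[(S_i-\bar w_i)^2/\bar w_i\big].$$

**Definition 2 (Flip Rate).** Let $q_i=\mu_T\{f:\hat y_i(f)\ne\hat y_i(F)\}$, and let $s_i=s_i(F)\in[0,1]$ be any acceptance rule. Define
$$\mathrm{Flip}_m=\mathrm{Av}_{\rm out}\big[s_i\,(1-(1-q_i)^m)\big].$$

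This is the expected fraction of held-out rows that are accepted and then contradicted by at least one of $m$ retrainings. For example, $s_i$ may indicate that local stability exceeds a threshold. If $s_i\equiv1$, then $\mathbb E[\mathrm{Flip}_m\mid T]$ is the expected Arbitrariness of $m+1$ models (Gomez et al., 2024). For $m=1$ it is the average Pairwise Disagreement.

**Definition 3 (One-Run Audit).** A one-run audit is a number $R$ computed from the table, the marks, evaluations of $F$ and independent randomness, without access to $\pi$. Its calibration error for a target $Y$ is
$$\mathrm{Cal}(R;Y)=\mathbb E\,\big|\,\mathbb E[Y\mid F,R]-R\,\big|.$$

The conditioning includes the whole model. Thus the report remains valid after any decision based on the model and the report: for every such event $E$, we have $|\mathbb E[(Y-R)\mathbf 1_E]|\le\mathrm{Cal}(R;Y)$. Also, since conditional expectation minimizes squared error,
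$$\mathbb E|R-Y|\le \mathrm{Cal}(R;Y)+\inf_g\big(\mathbb E(Y-g(F))^2\big)^{1/2}.$$
The infimum covers every function of the model, including those tuned to the problem by unlimited retraining.

Below, $\widetilde X$ denotes a statistic $X$ plus independent, centered uniform noise. The half-width of the noise is given in Lemma 2 and is at most the stated calibration bound.

## 3 Measures That Capture Prediction Consistency From One Run

**Candidate Measure: a function of the model alone.** No such function suffices in general. If $F$ comes from a highly variable procedure, the same model could have come from a procedure that always returns it. Our measures therefore compare the model with its marks. All proofs are in Appendix A.

### 3.1 Proposed Measure: Stability Gap

**Definition 4 (Stability Gap).** The stability gap of a score is
$$\widehat\Delta=\mathrm{Av}_{\rm in}\big[S_i^2/w_i\big]-\mathrm{Av}_{\rm out}\big[2S_i-w_i\big].$$

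It needs only forward passes of $F$. For $S_i=w_i$, it is the training confidence minus the held-out confidence.

### 3.2 Theoretical Guarantees Under Ordinary Training

To express that the models perform equally well in aggregate, let
$$\delta^2=\mathbb E\max_{\mathbf c\in[0,1]^n}\mathrm{Var}\big(\mathrm{Av}_{\rm out}[c_iw_i]\,\big|\,T\big).$$
This can be small even when every individual prediction varies greatly. If the $w_i$ are uncorrelated given $T$, then $\delta^2\le1/(2n)$. Jordan (2024) observes approximate independence of this kind in trained networks.

**Theorem 1 (Computable Guarantee).** *Under Assumption 1 and ordinary training, every score satisfies the following.*

*(a) $\mathbb E\widehat\Delta=\mathbb E\Delta$.*

*(b) With $X=\widehat\Delta$, we have $\mathrm{Cal}(\widetilde X;\Delta)\le\sqrt{8/n}+\delta$.*

*(c) If $w_i(f,1)\ge\gamma>0$ for all $i,f$, then $\big(\mathbb E(\widehat\Delta-\Delta)^2\big)^{1/2}\le 2/\sqrt{\gamma n}+2\delta/\gamma^2$.*

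*(d) Given $K\ge2$ scores, choose $J=j$ with probability proportional to $\exp(-\tfrac12\sqrt{n\log K}\,\widehat\Delta_j)$. Then*
$$\mathbb E\Delta_J\le\min_j\mathbb E\Delta_j+4\sqrt{(\log K)/n}.$$

**Theoretical Guarantee Interpretation.** Use cross-entropy at unit temperature, and let $S_i$ be the positive part of $S_{k,\sigma}(\mathbf x_i,F_{y_i})$. This is a score because $S_i\le w_i$. By Markov's inequality,
$$\mathrm{Av}_{\rm out}\big[\mathbf 1\{|S_i-\bar w_i|>\epsilon\}\big]\le\Delta/\epsilon^2.$$
On every other held-out row,
$$\bar f_c(\mathbf x_i)\ge S_{k,\sigma}(\mathbf x_i,F_c)-\epsilon\qquad\text{for both classes }c.$$
For $c\ne y_i$, this follows from $1-\bar w_i\ge1-w_i-\epsilon$. We thus obtain the inequality of Hamman et al. outside a set of rows whose size is controlled by the measured gap. Part (d) chooses the radius $\sigma$ from the same run. Parts (a) and (d) do not involve $\delta$.

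For the tempered classification error, the calibration guarantee does not involve $\delta$ either.

**Theorem 2 (Flips and the Train–Test Gap).** *Under Assumption 1 and ordinary training, let $\ell_i(f,1)=\beta\,\mathbf 1\{\hat y_i(f)\neq y_i\}$ with $\beta>0$. Put $e_i=1$ if $F$ is correct on row $i$, and $e_i=-1$ otherwise. Let*
$$X=\mathrm{Av}_{\rm in}[s_ie_i]-\mathrm{Av}_{\rm out}[s_ie_i],\qquad Y=(1-e^{-\beta})\,\mathrm{Av}_{\rm out}[s_iq_i/\bar w_i].$$
*Then $\mathbb EX=\mathbb EY$, $\mathrm{Cal}(\widetilde X;Y)\le\sqrt{8/n}$, and*
$$(1-e^{-\beta})\,\mathrm{Flip}_1\le Y\le(e^\beta-1)\,\mathrm{Flip}_1.$$

### 3.3 Theoretical Guarantees With Probes

A *probe* is a loss term $\ell_i(f,t)=-t\,b_i(f)$, where $b_i(f)\in[0,1]$ is an output on row $i$ and $t\in\mathbb R$. It nudges that output in a random direction. Probes need no labels, and the whole labeled training set can be absorbed in $\pi$.

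**Theorem 3 (One Run Is Worth One Retraining).** *Under Assumption 1, use probes with $T_i\sim N(0,h^2)$, where $h>0$. For any $z_i=z_i(F)\in[-1,1]$, let*
$$X_{\rm re}=\frac1n\sum_i z_i\big(b_i(F)-b_i(F^1)\big),\qquad Y=\mathbb E[X_{\rm re}\mid F,T],\qquad X=\frac1{nh^2}\sum_i z_iT_i .$$
*Then $\mathbb E[X-Y\mid F]=0$ and*
$$\mathbb E\big[(X-Y)^2\mid F\big]=\mathbb E\big[(X_{\rm re}-Y)^2\mid F\big]+\frac{\sum_i z_i^2}{n^2h^2}.$$

Take $b_i=\hat y_i$ and $z_i=s_i(2\hat y_i(F)-1)$. Then $Y=\frac1n\sum_is_iq_i$ is the flip rate over the table, and $X_{\rm re}$ is the result of actually retraining and counting flips. The one-run statistic $X$ has the same mean squared error up to $1/(nh^2)$. This term vanishes even for weak probes, as long as $h\sqrt n\to\infty$. Taking instead $b_i(f)=f_1(\mathbf x_i)$ and $z_i=b_i(F)$ makes $\mathbb E[Y\mid T]$ the average Prediction Variance.

Stronger probes reveal rare disagreements. Let $U_i=T_i(1-2\hat y_i(F))$, so that $U_i>0$ when the model *resisted* the probe on row $i$. Write
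$$r_n=n^{-1/4}(\log n)^{-1/2}.$$

**Theorem 4 (Any Number of Retrainings).** *Under Assumption 1, use probes with $b_i=\hat y_i$. Let $m\ge1$ and $n\ge3$.*

*(a) Let $\nu$ be uniform on $\{\pm\log(1+m)\}$, and put*
$$X=\mathrm{Av}_{\rm out}[s_i]-2\,\mathrm{Av}_{\rm in}[s_i\mathbf 1\{U_i>0\}],\qquad Y=\mathrm{Av}_{\rm out}\Big[s_i\frac{mq_i}{1+mq_i}\Big].$$
*Then $\mathbb EX=\mathbb EY$, $\mathrm{Cal}(\widetilde X;Y)\le5/\sqrt n$, and $Y\le\mathrm{Flip}_m\le2Y$.*

*(b) There are an explicit symmetric density $\nu$ and an explicit function $\alpha$, depending only on $m$ and $n$, such that*
$$X=\mathrm{Av}_{\rm out}[s_i]-\mathrm{Av}_{\rm in}\big[s_i\,\alpha(U_i)/\nu(U_i)\big]$$
*satisfies $\mathrm{Cal}(\widetilde X;\mathrm{Flip}_m)\le C\,r_n\log\log n$.*

The constants do not depend on $m$, $\pi$, the table or the acceptance rule. In part (a), auditing a million retrainings takes one run with probes of strength about $14$. The target $Y$ there is exactly the flip rate against a geometric number of retrainings with mean $m$.

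**Effect of the Probes.** These theorems concern the procedure as it is run, probes included. Since $\mu_T$ is absolutely continuous with respect to $\pi$, probes never take the model outside a Rashomon set that carries $\pi$. They also leave multiplicity almost unchanged when aggregate predictions are sufficiently stable.

**Proposition 5.** *Use probes with $b_i=\hat y_i$, and let $P$ be an input distribution. Suppose that, for every $g$ with $|g|\le1$, the $P$-average of $g$ times the predicted label is sub-Gaussian under $\pi$ with variance proxy $\delta_0^2$. Then the expected Arbitrariness of $m+1$ models on $P$ differs between $\mu_T$ and $\pi$ by at most $(m+1)\,\delta_0\,(2\sum_i|T_i|)^{1/2}$.*

## 4 Lower Bounds

**Theorem 6 (Optimality).** *Under Assumption 1, use probes with $b_i=\hat y_i$.*

*(a) Let $Y=\frac1n\sum_iq_i$, and let $X_{\rm re}$ be the fraction of rows on which $F$ and $F^1$ disagree. There is a distribution over $\pi$ such that, for every law of the marks, every one-run audit satisfies*
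$$\mathbb E(R-Y)^2\ge\mathbb E(X_{\rm re}-Y)^2-\frac1{8n}.$$
*The expectations include $\pi$. For Gaussian marks with $h\le1$, the left side is also at least $1/40$.*

*(b) Let $n$ be sufficiently large, $m\ge(\log n)^2$, and $s_i=\mathbf 1\{\hat y_i(F)=0\}$. For every $\nu$ and every one-run audit $R$, there is a $\pi$ with*
$$\mathrm{Cal}(R;\mathrm{Flip}_m)\ge c\,r_n/\log\log n.$$

**Discussion.** Part (a) explains the role of calibration. A few nearly tied models can make the realized flip rate random in a way that one run cannot see. A second run suffers the same error in this example. Part (b) shows that the slower rate in Theorem 4(b) is unavoidable. For large $m$, a factor-two approximation of $\mathrm{Flip}_m$ can be audited at rate $n^{-1/2}$, while its exact value forces the exponent $1/4$.

**Limitations.** Assumption 1 is an idealization, and we do not prove it for finite-time SGD or Adam. If a run first commits to a basin independently of the marks and then equilibrates there, our audits measure only the multiplicity within that basin.

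Some assumption linking the runs to the loss is necessary. Consider two procedures that ignore the loss. One returns a fresh uniformly random labeling on each run, and the other always returns a labeling drawn uniformly once. A single run has the same law in both cases, while the flip probabilities are $1/2$ and $0$.

Our guarantees concern averages over rows, including rows selected by the model, rather than one prescribed input. They cover new seeds and not new training data. We count runs without analyzing the cost of sampling, and probes on hard labels are not differentiable. We report no experiments.

## A Proofs of Theoretical Guarantees

### A.1 Two Lemmas

Let $T^{(i)}$ be $T$ with its $i$th mark set to $0$. Take functions $a_i(f,t)$ with $a_i(\cdot,0)$ bounded and $\mathbb Ea_i(F,T_i)^2<\infty$. For $i\in H$, define
$$A_i=\int a_i(F,t)\,\frac{w_i(F,t)}{\mu_T(w_i(\cdot,t))}\,\nu(dt).$$
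Set
$$X=\frac2n\sum_ia_i(F,T_i),\qquad Y=\mathrm{Av}_{\rm out}[a_i(F,0)+A_i].$$
The statistic $X$ is observable, whereas $Y$ depends on the distribution of retrained models.

**Lemma 1.** *For every bounded $\psi$,*
$$\mathbb E[(X-Y)\psi(F,T)]=\frac2n\sum_i\mathbb E\Big[\mathbf 1\{i\notin H\}\,a_i(F,T_i)\big(\psi(F,T)-\psi(F,T^{(i)})\big)\Big].$$
*In particular, $\mathbb EX=\mathbb EY$.*

*Proof.* Fix a mark vector $\tau$ with $\tau_i=0$. Changing its $i$th mark to $t$ multiplies $\mu_\tau$ by the density $w_i(f,t)/\mu_\tau(w_i(\cdot,t))$. The events $i\in H$ and $i\notin H$ each have probability $1/2$ and are independent of the other marks. Integrating over $f$, $t$ and those marks gives
$$\mathbb E\big[\mathbf 1\{i\notin H\}\,a_i(F,T_i)\,\psi(F,T^{(i)})\big]=\mathbb E\big[\mathbf 1\{i\in H\}\,A_i\,\psi(F,T)\big].\tag{1}$$
The same calculation with $|a_i|$ shows that all terms are integrable. Now use
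$$X-Y=\frac2n\sum_i\big(\mathbf 1\{i\notin H\}a_i(F,T_i)-\mathbf 1\{i\in H\}A_i\big).\qquad\square$$

**Lemma 2.** *Suppose $v>0$ satisfies*
$$v\ge\frac4n\sum_i\mathbb E\big[\mathbf 1\{i\notin H\}\,|a_i(F,T_i)|\,|a_i(F,T_i)-a_i(F,0)|\big].$$
*Let $\varepsilon=\sqrt{2v/n}$ and $\widetilde X=X+\xi$, where $\xi$ is independent and uniform on $[-\varepsilon,\varepsilon]$. Then, for every integrable $Y'$,*
$$\mathrm{Cal}(\widetilde X;Y')\le\varepsilon+\mathbb E|Y-Y'|.$$

*Proof.* By the triangle inequality, it suffices to treat $Y'=Y$. Let $\phi(F,\widetilde X)$ be the sign of $\mathbb E[Y\mid F,\widetilde X]-\widetilde X$. The function $\bar\phi(f,x)=\mathbb E\phi(f,x+\xi)$ is $1/\varepsilon$-Lipschitz in $x$. With $F$ fixed, resetting the $i$th mark changes $X$ by $\frac2n|a_i(F,T_i)-a_i(F,0)|$. Lemma 1 with $\psi=\bar\phi(F,X)$ therefore gives
$$\mathrm{Cal}(\widetilde X;Y)=\mathbb E[(Y-X)\bar\phi(F,X)]-\mathbb E[\xi\,\phi(F,\widetilde X)]\le\frac v{n\varepsilon}+\frac\varepsilon2=\varepsilon.\qquad\square$$

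### A.2 Proof of Theorem 1

Take $a_i(F,1)=S_i^2/w_i$ and $a_i(F,0)=w_i-2S_i$. Abbreviate $a_i=a_i(F,1)$. Then $X=\widehat\Delta$, $A_i=S_i^2/\bar w_i$, and
$$Y=\Delta+D,\qquad D=\mathrm{Av}_{\rm out}[w_i-\bar w_i].$$
We have $\mathbb E[D\mid T]=0$ and $\mathbb ED^2\le\delta^2$. Since $0\le S_i\le\sqrt{w_i}\le1$,
$$0\le a_i\le1,\qquad -1\le a_i-a_i(F,0)\le1+2\sqrt{w_i}-w_i\le2.\tag{2}$$

**(a), (b).** Apply Lemma 1, and Lemma 2 with $v=4$.

**(c).** Write $X-Y=\frac2n\sum_iI_i$, where $I_i=\mathbf 1\{i\notin H\}a_i-\mathbf 1\{i\in H\}A_i$. Since $A_i\le1/\gamma$, identity (1) gives
$$\mathbb EI_i^2\le\frac12+\frac1{2\gamma}\le\frac1\gamma.$$

For distinct $i,j\in H$, put
$$\kappa_{ij}=\frac{\mu_T\big(w_i(\cdot,1)\,w_j(\cdot,1)\big)}{\bar w_i\bar w_j}.$$
For fixed $i\ne j$, expand $I_iI_j$ into four terms. In each term, change measure to the mark vector in which both rows are held out.

- Including both rows multiplies the measure by $w_iw_j/(\bar w_i\bar w_j\kappa_{ij})$. This term contributes $A_iA_j/\kappa_{ij}$.
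- Including only $i$ multiplies the measure by $w_i/\bar w_i$ and replaces $\bar w_j$ by $\bar w_j\kappa_{ij}$. This term contributes $-A_iA_j/\kappa_{ij}$, as does the term including only $j$.
- Including neither row contributes $A_iA_j$.

Since $A_iA_j\ge0$ and $1-1/\kappa\le\kappa-1$,
$$\mathbb EI_iI_j=\mathbb E\big[\mathbf 1\{i,j\in H\}A_iA_j(1-1/\kappa_{ij})\big]\le\mathbb E\big[\mathbf 1\{i,j\in H\}\,c_ic_j\,\mathrm{Cov}(w_i,w_j\mid T)\big],$$
where $c_i=A_i/\bar w_i\in[0,\gamma^{-2}]$. Sum over $i\neq j$ and add the nonnegative diagonal covariance terms. For each $(F,T)$, the resulting quadratic form, multiplied by $4/n^2$, is at most $\gamma^{-4}$ times the maximum in the definition of $\delta^2$. Hence
$$\mathbb E(X-Y)^2\le\frac4{\gamma n}+\frac{\delta^2}{\gamma^4}.$$
The triangle inequality in $L^2$, together with $\mathbb ED^2\le\delta^2$ and $\gamma\le1$, proves (c).

**(d).** Let $\eta=\frac12\sqrt{n\log K}$ and $p_j(x)=e^{-\eta x_j}/\sum_le^{-\eta x_l}$. The derivative of $p$ in a direction $u$ has $\ell_1$ norm
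$$\eta\sum_jp_j|u_j-\langle p,u\rangle|\le\eta\|u\|_\infty.$$
By (2), resetting one mark moves each $X_j=\widehat\Delta_j$ by at most $4/n$. It therefore moves $p(X_1,\dots,X_K)$ by at most $4\eta/n$ in $\ell_1$. Apply Lemma 1 to score $j$ with $\psi=p_j$, and sum over $j$. This gives $\mathbb EY_J\le\mathbb EX_J+4\eta/n$.

The entropy of $p$ is at most $\log K$, so $\langle p(x),x\rangle\le\min_jx_j+(\log K)/\eta$. The term $D$ is common to all scores and has mean zero. Using (a),
$$\mathbb E\Delta_J=\mathbb EY_J\le\min_j\mathbb E\Delta_j+\frac{\log K}\eta+\frac{4\eta}n.$$
Substituting $\eta$ completes the proof. $\square$

### A.3 Proof of Theorem 2

Take $a_i(F,1)=s_ie_i$ and $a_i(F,0)=-s_ie_i$. Checking the two values of $e_i$ gives $w_i-\bar w_i=e_i(1-e^{-\beta})q_i$. Therefore
$$a_i(F,0)+A_i=s_ie_i\Big(\frac{w_i}{\bar w_i}-1\Big)=(1-e^{-\beta})\frac{s_iq_i}{\bar w_i}.$$
Apply Lemma 1, and Lemma 2 with $v=4$. The comparison with $\mathrm{Flip}_1$ follows from $e^{-\beta}\le\bar w_i\le1$. $\square$

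### A.4 Proof of Theorem 3

Given $F=f$, the vector $T$ has density proportional to $e^{-\Lambda}$, where
$$\Lambda(t)=\frac{\|t\|^2}{2h^2}-\langle t,b(f)\rangle+\log Z_t .$$
The gradient and Hessian of $\log Z_t$ are the mean and covariance of $b$ under $\mu_t$. Differentiating in the fixed direction $z=z(f)$ gives
$$\partial_z\Lambda(T)=n(X-Y),\qquad\partial_z^2\Lambda(T)=\frac{\|z\|^2}{h^2}+n^2\,\mathrm{Var}(X_{\rm re}\mid F,T).$$
The function $\Lambda$ is strongly convex with bounded Hessian, so integration by parts has no boundary terms. It yields
$$\mathbb E[\partial_z\Lambda\mid F]=0,\qquad \mathbb E[(\partial_z\Lambda)^2\mid F]=\mathbb E[\partial_z^2\Lambda\mid F].$$
These are the two claims. $\square$

### A.5 Proof of Theorem 4

For $i\in H$ and $u=t(1-2\hat y_i(F))$, checking both labels gives
$$\frac{w_i(F,t)}{\mu_T(w_i(\cdot,t))}=\frac1{1-q_i+q_ie^u}.\tag{3}$$

**(a).** Take $a_i(F,0)=s_i$, and $a_i(F,t)=-2s_i\mathbf 1\{u>0\}$ for $t\ne0$. By (3), $A_i=-s_i/(1+mq_i)$. Apply Lemma 1, and Lemma 2 with $v=12$. The comparison with $\mathrm{Flip}_m$ follows from
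$$\frac{mq}{1+mq}\le1-(1-q)^m\le\min(1,mq)\le\frac{2mq}{1+mq}.$$

**(b).** We approximate $(1-q)^m$ by a signed mixture of the functions (3).

*Step 1: Fourier transforms.* Put $G(\lambda)=1/(1+e^\lambda)$. If $1-q=G(\lambda)$, then (3) equals $G(\lambda+u)/G(\lambda)$. Let $\varphi_m$ be the characteristic function of the density $-(G^{m+1})'$. Substituting $q=1-G(\lambda)$ gives a beta integral:
$$\varphi_m(\omega)=\frac{\Gamma(1+\mathrm i\omega)\,\Gamma(m+1-\mathrm i\omega)}{m!}=\frac{\pi\omega}{\sinh\pi\omega}\,P_m(\omega),\qquad P_m(\omega)=\prod_{j=1}^m\Big(1-\frac{\mathrm i\omega}j\Big).$$
In such formulas, $\pi$ is the usual constant. In particular, $\varphi_m=\varphi_0P_m$. Euler's product for $\sinh$ and the bound $\sum_{j>m}j^{-2}\le1/m$ give
$$e^{-\omega^2/m}\,\frac{\sinh\pi\omega}{\pi\omega}\le|P_m(\omega)|^2\le\frac{\sinh\pi\omega}{\pi\omega}.\tag{4}$$
Let $L=\sum_{j\le m}1/j$ and $Q(\omega)=e^{\mathrm iL\omega}P_m(\omega)$. Then, uniformly in $m$,
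$$\Big|\frac{Q'(\omega)}{Q(\omega)}\Big|=\Big|\sum_{j=1}^m\frac{\omega}{j(j-\mathrm i\omega)}\Big|\le\sum_{j\ge1}\min\Big(\frac1j,\frac{|\omega|}{j^2}\Big)\le C\log(2+|\omega|).\tag{5}$$

*Step 2: the estimator.* Let $\Omega=1+(\log n)/(2\pi)$. Let $\chi$ equal $1$ on $[-\Omega,\Omega]$, vanish outside $[-\Omega-1,\Omega+1]$, and be linear in between. Define
$$\alpha(u)=\frac1{2\pi}\int e^{\mathrm i\omega u}P_m(\omega)\chi(\omega)\,d\omega,\qquad\nu(u)=\frac1{2\pi}\Big(\frac1{1+(u-L)^2}+\frac1{1+(u+L)^2}\Big).$$
The function $\alpha$ is real because $P_m(-\omega)=\overline{P_m(\omega)}$. By Plancherel's identity, (4) and (5),
$$V:=\int\frac{\alpha^2}\nu\le2\pi\int(1+u^2)\,\alpha(u+L)^2\,du=\int\big(|Q\chi|^2+|(Q\chi)'|^2\big)\le C\,\frac{e^{\pi\Omega}\log^2(2+\Omega)}\Omega .$$
Thus $\alpha$ is integrable, with $\int\alpha=P_m(0)\chi(0)=1$. Cauchy–Schwarz gives $V\ge1$.

Take $a_i(F,0)=s_i$, and $a_i(F,t)=-s_i\alpha(u)/\nu(u)$ for $t\ne0$. Since $u=\pm t$ and $\nu$ is symmetric,
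$$\mathbb E\big[\mathbf 1\{i\notin H\}\,a_i(F,T_i)^2\big]\le\frac12\int\frac{\alpha(t)^2+\alpha(-t)^2}{\nu(t)}\,dt=V.$$
Hence Lemma 2 applies with $v=8V$, which is at least $4(V+\sqrt V)$.

*Step 3: the bias.* Define
$$B(\lambda)=\int\alpha(u)G(\lambda+u)\,du-G(\lambda)^{m+1}.$$
It vanishes at $\pm\infty$, and $\int-B'(\lambda)e^{\mathrm i\omega\lambda}d\lambda=\varphi_m(\omega)(\chi(\omega)-1)$. Consequently,
$$B(\lambda)=\frac1{2\pi}\int\frac{\varphi_m(\omega)(\chi(\omega)-1)}{\mathrm i\omega}\,e^{-\mathrm i\omega\lambda}\,d\omega,$$
because both sides have the same derivative and vanish at infinity. By (4),
$$\|B\|_\infty\le\frac1\pi\int_\Omega^\infty\Big(\frac{\pi}{\omega\sinh\pi\omega}\Big)^{1/2}d\omega\le C\,\frac{e^{-\pi\Omega/2}}{\sqrt\Omega}.$$
Almost surely $q_i<1$. Write $1-q_i=G(\lambda_i)$, allowing $\lambda_i=-\infty$. By (3),
$$a_i(F,0)+A_i=s_i\Big(1-(1-q_i)^m-\frac{B(\lambda_i)}{1-q_i}\Big).$$
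Given $T$, the number $1-q_i$ is the probability of the label that $F$ chose. There are two labels, so $\mathbb E[1/(1-q_i)\mid T]\le2$. Hence $\mathbb E|Y-\mathrm{Flip}_m|\le2\|B\|_\infty$.

Finally, Lemma 2 and the choice of $\Omega$ give
$$\mathrm{Cal}(\widetilde X;\mathrm{Flip}_m)\le4\sqrt{V/n}+2\|B\|_\infty\le C\,r_n\log\log n.\qquad\square$$

### A.6 Proof of Proposition 5

The log-density of $\mu_T$ with respect to $\pi$ is at most $\sum_i|T_i|$, so the same bound holds for $\mathrm{KL}(\mu_T\|\pi)$. Let $p_T(\mathbf x)$ and $p(\mathbf x)$ be the probabilities of label $1$ under the two measures. Take $g=\mathrm{sign}(p_T-p)$. The variational formula for relative entropy and the sub-Gaussian hypothesis give, for all $\lambda>0$,
$$\lambda\int|p_T-p|\,dP\le\sum_i|T_i|+\frac{\lambda^2\delta_0^2}2.$$
Optimizing over $\lambda$ bounds the integral by $\delta_0(2\sum_i|T_i|)^{1/2}$. The expected Arbitrariness at an input is $1-p^{m+1}-(1-p)^{m+1}$, which is $(m+1)$-Lipschitz in $p$. $\square$

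### A.7 Proof of Theorem 6

In both parts, a model is identified with its vector of labels in $\{0,1\}^n$.

**(a).** Let $(u_k)$ be a Poisson process on $(0,\infty)$ with intensity $u^{-3/2}du$. Attach independent uniform labelings $f^{(k)}$, and let $\pi$ give weight $u_k/\sum_lu_l$ to $f^{(k)}$.

We use the following published fact (Pitman & Yor, 1997). If the points of such a process are normalized to sum to one, and one is chosen with probability equal to its weight, then its weight has law $\mathrm{Beta}(\frac12,\frac12)$. The same holds for any constant multiple of the intensity.

Condition on $T=t$. We use the invariance argument of Bolthausen & Sznitman (1998). By the Poisson mapping theorem, the points $(u_ke^{\langle t,f^{(k)}\rangle},f^{(k)})$ have intensity
$$u^{-3/2}du\cdot2^{-n}e^{\langle t,f\rangle/2}.$$
This is a product measure. Thus $\mu_t$ has weights $(v_k)$ of the kind just described, attached to i.i.d. labelings that are independent of the weights. Each labeling has independent coordinates with means $p_i=1/(1+e^{-t_i/2})$.

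Let $W$ be the weight of the point from which $F$ is drawn. Given $(T,F)$, it has law $\mathrm{Beta}(\frac12,\frac12)$. Therefore
$$\mathbb E(1-W)=\tfrac12,\qquad\mathbb E(1-W)^2=\tfrac38,\qquad\mathrm{Var}\,W=\tfrac18.$$
Also given $(T,F)$, the normalized Hamming distances from $F$ to the other points are i.i.d. and independent of the weights. They have some mean $d=d(T,F)$ and variance at most $1/(4n)$. Hence $\mathbb E[Y\mid T,F,W]=(1-W)d$. It follows that
$$\mathrm{Var}(Y\mid T,F)\ge\frac{d^2}8,\qquad\mathbb E[Y^2\mid T,F]\ge\frac{3d^2}8,\qquad\mathbb E[X_{\rm re}^2\mid T,F]\le\frac{d^2}2+\frac1{8n}.$$
An audit sees only $(T,F)$, so $\mathbb E(R-Y)^2\ge\mathbb Ed^2/8$. On the other hand, $Y=\mathbb E[X_{\rm re}\mid\pi,T,F]$, so
$$\mathbb E(X_{\rm re}-Y)^2=\mathbb EX_{\rm re}^2-\mathbb EY^2\le\frac{\mathbb Ed^2}8+\frac1{8n}.$$
This proves the first claim.

For Gaussian marks with $h\le1$, the bound $|p_i-\frac12|\le|T_i|/8$ gives
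$$\mathbb Ed=\mathbb E[2p_1(1-p_1)]\ge\frac12-\frac{h^2}{32}\ge\frac{15}{32}.$$
Thus $\mathbb Ed^2/8\ge1/40$.

**(b).** We build two distributions over $\pi$ that respond almost identically to every probe but have different flip rates. We keep the notation of Section A.5.

*Step 1: an oscillating perturbation.* Fix $\omega\ge2$ with $\omega^2\le m$, and $0<\zeta\le1$. Let $\Phi$ be the Fejér density with characteristic function $\widehat\Phi(\xi)=(1-|\xi|/\zeta)_+$. Put
$$N(\lambda)=\Phi(\lambda+L)\,e^{\mathrm i\omega(\lambda+L)},\qquad I_j(u)=\int N(\lambda)\,G(\lambda+u)^{j+1}\,d\lambda .$$
The function $N$ has integral zero. Its antiderivative
$$\frac1{2\pi}\int\widehat\Phi(\xi-\omega)\,\frac{e^{\mathrm i\xi(\lambda+L)}}{\mathrm i\xi}\,d\xi$$
vanishes at $\pm\infty$. Integration by parts therefore gives
$$I_j(u)=\frac1{2\pi\mathrm i}\int\widehat\Phi(\xi-\omega)\,e^{\mathrm i\xi(L-u)}\,\frac{\varphi_j(\xi)}\xi\,d\xi .$$
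Since $\varphi_0(\xi)/\xi=\pi/\sinh\pi\xi$,
$$\sup_u|I_0(u)|\le Ce^{-\pi\omega}.\tag{6}$$

For $I_m(0)$, the factor multiplying $\widehat\Phi(\xi-\omega)$ is $\Psi(\xi)=\pi Q(\xi)/\sinh\pi\xi$. By (5), $|\Psi'/\Psi|\le C\log(2+\omega)$ on $[\omega-1,\omega+1]$. Choose $\zeta=c/\log(2+\omega)$ with $c$ small enough that $\mathrm{Re}(\Psi(\xi)/\Psi(\omega))\ge\frac12$ whenever $|\xi-\omega|\le\zeta$. Using $\int\widehat\Phi=\zeta$ and the lower bound in (4),
$$|I_m(0)|\ge\frac{\zeta\,|\Psi(\omega)|}{4\pi}\ge\frac{c\,e^{-\pi\omega/2}}{\sqrt\omega\,\log(2+\omega)}.\tag{7}$$

*Step 2: the two distributions.* Choose $\vartheta$ with $e^{\mathrm i\vartheta}I_m(0)=|I_m(0)|$. The functions
$$\Phi_\pm(\lambda)=\Phi(\lambda+L)\pm\mathrm{Re}\big(e^{\mathrm i\vartheta}N(\lambda)\big)$$
are probability densities. Under hypothesis $\pm$, draw $\lambda_1,\dots,\lambda_n$ independently. Each equals $+\infty$ or $-\infty$ with probability $1/4$ apiece, and otherwise has density $\Phi_\pm$. Let $\pi$ have independent labels, with label $i$ equal to $0$ with probability $G(\lambda_i)$.

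A mark $t$ changes this probability to $G(\lambda_i+t)$. After averaging over the $\lambda_i$, the observed labels are independent given the marks. A row with mark $t$ has label $0$ with a probability $\rho_\pm(t)\in[\frac14,\frac34]$, and
$$|\rho_+(t)-\rho_-(t)|\le|I_0(t)|.$$
By (6), the relative entropy between the two laws of $(T,F)$ is at most $Cne^{-2\pi\omega}$, for every $\nu$.

Set $e^{\pi\omega}=C_1\sqrt n$, with $C_1$ large enough that this entropy is at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$. For large $n$, we have $2\le\omega\le\log n\le\sqrt m$, as required in Step 1.

*Step 3: separation of the targets.* Under either hypothesis, $\mathrm{Flip}_m$ is an average of $n$ i.i.d. variables in $[0,2]$, with mean
$$M_\pm=\mathbb E_\pm\big[G(\lambda_1)-G(\lambda_1)^{m+1}\big].$$
Thus $\mathbb E_\pm|\mathrm{Flip}_m-M_\pm|\le n^{-1/2}$. By (6) and (7), for large $n$,
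$$|M_+-M_-|\ge|I_m(0)|-|I_0(0)|\ge c\,r_n/\log\log n .$$
The total variation bound implies
$$\mathbb E_+|R-M_+|+\mathbb E_-|R-M_-|\ge\tfrac12|M_+-M_-|.$$
On the other hand, inserting $\mathbb E[\mathrm{Flip}_m\mid\pi,F,R]$ and using Jensen's inequality gives
$$\mathbb E_\pm|R-M_\pm|\le\sup_\pi\mathrm{Cal}(R;\mathrm{Flip}_m)+n^{-1/2}.$$
Since $n^{-1/2}=o(r_n/\log\log n)$, the claim follows after decreasing $c$. $\square$
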